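\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\go}[1]{\xrightarrow{#1}}
\newcommand{\Sup}{\mathsf{Sup}}
\newcommand{\Att}{\mathsf{Att}}
\newcommand{\Prior}{\mathsf{Prior}}
\newcommand{\Mark}{\mathsf{Mark}}
\newcommand{\Damage}{\mathsf{Damage}}
\newcommand{\Exposed}{\mathsf{Exposed}}
\newcommand{\Avoid}{\mathsf{Avoid}}

\title{A Short Reduction of Bounded Resilient Supervisor Synthesis\\ to Quantified Boolean Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Su reduced the bounded synthesis of resilient supervisors for discrete-event systems to the evaluation of a quantified Boolean formula. Their attackers may enable and disable actuator events and replace sensor readings. We give a simpler proof of this reduction in the same model, for risky and covert attackers, with or without command eavesdropping. The only tool is the classical doubling formula for reachability. It lets us write the attack monitor into the formula directly from its definition, so that no decomposition of the monitor, inductive invariant or bounded model checking is needed. Our formula differs from theirs. Its size is polynomial, rather than exponential, in the given automata and the two state bounds (written in unary), but its number of quantifier alternations grows with the instance. A separate short argument recovers the original $\exists\forall\exists$ prefix, at exponential size and within the original bounds on the number of variables.
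\end{abstract}

\section{Introduction}

A supervisor that is safe in normal operation can be led into damage by an attacker who tampers with its commands and observations. Resilient supervisor synthesis asks for a supervisor against which no admissible attacker succeeds. A \emph{risky} attacker succeeds if damage is possible. A \emph{covert} attacker must also never be detected while there is no damage.

Lin and Su~\cite{LS}, extending~\cite{LZS}, studied the version in which the supervisor has at most $n$ states and the attacker at most $m$. Their main result~\cite[Theorems 1 and 3]{LS} is a reduction to quantified Boolean formulas (QBF). They construct a formula that is true exactly when a solution exists, and a witness for its outermost variables is a solution. The construction has 36 numbered families of constraints. It uses inductive invariants for non-reachability and bounded model checking for reachability. Its hardest step decomposes the monitor, an observer that depends on the unknown supervisor, by means of an abstraction of the plant, a ten-rule auxiliary automaton and a bisimulation.

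Most of that proof is the construction of the formula, so we simplify it by changing the formula. The problem and the equivalence to be proved stay the same. This paper makes the following contributions.
\begin{itemize}
\item We prove the reduction for all control constraints and attack constraints of~\cite{LS}, for risky attackers (Theorem~\ref{thm:risky}) and covert attackers (Theorem~\ref{thm:covert}). The proof consists of one three-line lemma and a transcription of the definitions. It uses no structural property of the monitor.
\item With $n$ and $m$ in unary, the formulas are computable in polynomial time. The bounded problem is therefore solvable in polynomial space and singly exponential time. The formulas of~\cite{LS} have exponential size, and the time bound given there is doubly exponential.
\item The polynomial formulas have a growing number of quantifier alternations. We also give exponential formulas with prefix $\exists\forall\exists$ whose numbers of variables respect the bounds of~\cite{LS} (Theorem~\ref{thm:three}). Here one short induction replaces the auxiliary automaton and the bisimulation.
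\end{itemize}

The tools are not new. The doubling formula comes from Savitch's recursion~\cite{Sav} and the PSPACE-hardness proof for QBF of Stockmeyer and Meyer~\cite{SM}. It has been applied to model checking in~\cite{DHK,JB}. Storing an observer state as a bit vector is standard in polynomial-space algorithms for automata. What we add is that these two devices make the analysis of the monitor in~\cite{LS} unnecessary. Encodings of bounded synthesis~\cite{FS} for temporal specifications are compared in~\cite{FFRT}. Decidability without state bounds has been shown in other models, for covert sensor attacks by Su~\cite{Su} and for control-equivalent supervisors under covert actuator attacks by Tai, Lin and Su~\cite{TLS}. We treat only the bounded problem.

Section~\ref{sec:prel} fixes notation, and Section~\ref{sec:idea} explains the idea and proves the lemma. Section~\ref{sec:setup} recalls the model. Section~\ref{sec:main} proves the reduction. Section~\ref{sec:three}, on which that proof does not depend, gives the $\exists\forall\exists$ version. Section~\ref{sec:concl} concludes.

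\section{Preliminaries}\label{sec:prel}

An automaton $G=(Q,\Sigma,\delta,q_0,Q_m)$ is finite and deterministic, with a partial transition function. We omit $Q_m$ when all states are marked. An undefined value is written $\bot$; we put $\delta(\bot,\sigma)=\bot$ and never regard $\bot$ as marked. The marked language is $L_m(G)$, and $\delta(V,\sigma)\subseteq Q$ is the set of $\sigma$-successors of $V\subseteq Q$. The automaton is \emph{$n$-bounded} if $|Q|\le n$, and \emph{non-blocking} if a marked state can be reached from every reachable state. In a synchronous product, written $\|$, an event moves all components that have it in their alphabets and leaves the others in place. It can occur only if all those moves are defined. A product state is marked if all its components are.

We write QBFs with variables of finite range, each standing for a block of Boolean variables. An element of an explicitly listed set is coded by its index in binary, and a subset of such a set by its characteristic vector. Tuples and tables are coded by concatenation. An element of a disjoint union is coded by a tag followed by its own code, padded with zeros. Every value thus has one code. Quantifiers are restricted to valid codes by propositional range tests of polynomial size. Equality is bitwise, and membership and table lookup are
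\[
u\in D\ :\equiv\ \bigvee_{i}(u=i\wedge D_i),\qquad\qquad
f(u)=v\ :\equiv\ \bigvee_{i}(u=i\wedge f_i=v),
\]
where $i$ runs over the listed index set. The set $D$ and the table $f$ may be constants or variables. We call these statements \emph{elementary}. Their size is polynomial in the lengths of the lists and codes involved.

\section{Main Idea}\label{sec:idea}

The synthesis problem has the form ``there is a supervisor such that, for all attackers, certain states are or are not reachable''. In~\cite{LS} each state of the closed loop receives its own Boolean variables. The monitor has exponentially many states, and its transitions depend on the unknown supervisor, which is why it is decomposed there.

We let a state be the \emph{value} of a variable instead. A monitor state is then a vector of $2n|Q|$ bits. Its successor is defined by reachability along unobservable events, so the same device can express one step of the monitor, the runs of the closed loop and the requirements on the unattacked system.

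Let $\theta(u,v)$ be a QBF in which $u$ and $v$ range over a set coded with $\ell$ bits. Any other free variables are parameters. Define
\begin{align*}
\theta^{0}(u,v)&:=\ u=v\ \vee\ \theta(u,v),\\
\theta^{k+1}(u,v)&:=\ \exists h\,\forall a,a'\ \bigl[\bigl((a,a')=(u,h)\vee(a,a')=(h,v)\bigr)\Rightarrow\theta^{k}(a,a')\bigr],
\end{align*}
and $\theta^*:=\theta^{\ell}$. This formula consists of a single copy of $\theta$ and $\ell$ layers, each of size $O(\ell)$ apart from three range tests.

\begin{lemma}[\cite{Sav,SM}]\label{lem:reach}
For every value of the parameters, $\theta^*(u,v)$ holds if and only if $v$ is reachable from $u$ in the graph with edge relation $\theta$.
\end{lemma}
\begin{proof}
The formula $\theta^{k+1}(u,v)$ is equivalent to $\exists h\,(\theta^k(u,h)\wedge\theta^k(h,v))$. By induction, $\theta^k(u,v)$ says that there is a path from $u$ to $v$ with at most $2^k$ edges. A shortest path has fewer than $2^\ell$ edges.
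\end{proof}

\section{System Setup and Problem Formulation}\label{sec:setup}

This section contains only definitions, all taken from~\cite[Section 4]{LS}.

\subsection{System Setup}

\textbf{Plant and damage automaton.} The plant is $G=(Q,\Sigma,\delta,q_0,Q_m)$. Damage is recorded by an automaton $H=(W,\Sigma,\chi,w_0,\{w_m\})$ in which $\chi$ is total and $w_m$ is absorbing.

\medskip\noindent
\textbf{Supervisor.} A control constraint $\mathcal C=(\Sigma_c,\Sigma_o)$ lists the controllable and the observable events. Their complements in $\Sigma$ are $\Sigma_{uc}$ and $\Sigma_{uo}$. A supervisor over $\mathcal C$ is an automaton $S=(X,\Sigma,\zeta,x_0)$ such that, for all $x\in X$,
\begin{equation}\label{eq:sup}
\zeta(x,\sigma)\ne\bot\quad(\sigma\in\Sigma_{uc}),\qquad
\zeta(x,\sigma)\in\{x,\bot\}\quad(\sigma\in\Sigma_{uo}).
\end{equation}
The set of commands is $\Gamma=\{\gamma:\Sigma_{uc}\subseteq\gamma\subseteq\Sigma\}$. The command issued at $x$ is $\Gamma(x)=\{\sigma:\zeta(x,\sigma)\neq\bot\}$.

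\medskip\noindent
\textbf{Attacker.} An attack constraint is a tuple $\mathcal T=(\Sigma_{o,A},\Sigma_{a,A},(\Sigma_{s,A},R))$. The attacker observes $\Sigma_{o,A}\subseteq\Sigma$ and can enable or disable the events of $\Sigma_{a,A}\subseteq\Sigma_c$. It can report an event $\sigma\in\Sigma_{s,A}\subseteq\Sigma_o$ as $\tau$ whenever $(\sigma,\tau)\in R\subseteq\Sigma_{s,A}\times\Sigma_{s,A}$. The report is a new event $\tau^\#$, belonging to a copy $\Sigma_{s,A}^\#$ of $\Sigma_{s,A}$. Put $E=\Sigma\cup\Sigma_{s,A}^\#\cup\Gamma$. An attacker over $\mathcal T$ is an automaton $A=(Y,E,\beta,y_0)$ such that, for all $y\in Y$,
\begin{equation}\label{eq:att}
\beta(y,e)\ne\bot\quad(e\in(\Sigma-\Sigma_{a,A})\cup\Gamma),\qquad
\beta(y,e)\in\{y,\bot\}\quad(e\in E_{uo}).
\end{equation}
Here $E_{uo}=\Sigma-\Sigma_{o,A}$ if attackers eavesdrop on commands, and $E_{uo}=(\Sigma-\Sigma_{o,A})\cup\Gamma$ if they do not.

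\subsection{Model Transformation}

For $f\in\Sigma_o\cup\Gamma$, let $\hat f=f^\#$ if $f\in\Sigma_{s,A}$ and $\hat f=f$ otherwise. Table~\ref{tab:model} lists all transitions of four automata.
\begin{itemize}
\item $BT(S)$ is the supervisor with its commands made explicit. Its alphabet is $\Sigma\cup\Gamma$. Its state set is $X\cup X_{com}$, where $X_{com}$ is a copy of $X$, and it starts at $x_{0,com}$.
\item $BT(S)^A$ is the attacked supervisor. It has alphabet $E$, the same initial state, and one further state $x_{detect}$.
\item $G_{SA}$ describes sensor attacks. It has alphabet $E$, initial state $q_{init}$, and a state $q^\sigma$ for each $\sigma\in\Sigma_{s,A}$.
\item $G_{CE}^A$ describes command execution. It has alphabet $E$, initial state $q_{wait}$, and a state $q^\gamma$ for each $\gamma\in\Gamma$.
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
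\begin{tabular}{lll}
\hline
Automaton & Transition & Condition\\
\hline
$BT(S)$ & $x_{com}\go{\gamma}x$ & $\gamma=\Gamma(x)$\\
 & $x\go{\sigma}x$ & $\sigma\in\Sigma_{uo}\cap\Gamma(x)$\\
 & $x\go{\sigma}x'_{com}$ & $\sigma\in\Sigma_o$, $\zeta(x,\sigma)=x'$\\
\hline
$BT(S)^A$ & $x_{com}\go{\gamma}x$ & $\gamma=\Gamma(x)$\\
 & $x\go{\sigma}x$ & $\sigma\in\Sigma_{uo}\cap(\Gamma(x)\cup\Sigma_{a,A})$\\
 & $x\go{\hat\sigma}x'_{com}$ & $\sigma\in\Sigma_o$, $\zeta(x,\sigma)=x'$\\
 & $x\go{\hat\sigma}x_{detect}$ & $\sigma\in\Sigma_o\cap(\Sigma_{a,A}\cup\Sigma_{s,A})$, $\sigma\notin\Gamma(x)$\\
 & $\xi\go{\sigma}\xi$ & $\xi\in X\cup X_{com}$, $\sigma\in\Sigma_{s,A}$\\
\hline
$G_{SA}$ & $q_{init}\go{\sigma}q^\sigma$ & $\sigma\in\Sigma_{s,A}$\\
 & $q^\sigma\go{\tau^\#}q_{init}$ & $(\sigma,\tau)\in R$\\
 & $q_{init}\go{f}q_{init}$ & $f\in(\Sigma-\Sigma_{s,A})\cup\Gamma$\\
\hline
$G_{CE}^A$ & $q_{wait}\go{\gamma}q^\gamma$ & none\\
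 & $q^\gamma\go{\sigma}q_{wait}$ & $\sigma\in\Sigma_o\cap(\gamma\cup\Sigma_{a,A})$\\
 & $q^\gamma\go{\sigma}q^\gamma$ & $\sigma\in\Sigma_{uo}\cap(\gamma\cup\Sigma_{a,A})$\\
 & $c\go{\sigma^\#}c$ & $c$ any state, $\sigma\in\Sigma_{s,A}$\\
\hline
\end{tabular}
\caption{Transitions of the components, with $x,x'\in X$ and $\gamma\in\Gamma$.}\label{tab:model}
\end{table}

\noindent
\textbf{Attacked monitor.} Let $B=G\|BT(S)$. The monitor $M^A$ has alphabet $E$. Its states are the sets $D\subseteq Q\times(X\cup X_{com})$ of states of $B$, and it starts at $\{(q_0,x_{0,com})\}$. No transition leaves $\varnothing$. At $D\neq\varnothing$, every event of $\Sigma_{uo}\cup\Sigma_{s,A}$ is a self-loop. For $f\in\Sigma_o\cup\Gamma$, the event $\hat f$ leads to the set of states that $B$ can reach from $D$ by a string in $f\,\Sigma_{uo}^*$.

\medskip\noindent
\textbf{Attacked closed loop.} This is the product
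\[
O=G\,\|\,BT(S)^A\,\|\,G_{SA}\,\|\,G_{CE}^A\,\|\,M^A\,\|\,A\,\|\,H ,
\]
with states $z=(q,\xi,s,c,D,y,w)$ and initial state $z_0$. A state is \emph{bad} if $w=w_m$. It is \emph{covertness-breaking} if $w\ne w_m$ and either $\xi=x_{detect}$ or $D=\varnothing$. A risky attacker is \emph{successful} if a bad state is reachable. A covert attacker is \emph{successful} if a bad state is reachable and no covertness-breaking state is.

\subsection{Problem Formulation}

An \emph{instance} consists of $G$, $H$, $\mathcal C$, $\mathcal T$, the choice of $E_{uo}$, two automata $G_i=(Q_i,\Sigma,\delta_i,q_{i,0},Q_{i,m})$ for $i=1,2$, and integers $n,m\ge1$. A \emph{solution} against risky (respectively, covert) attackers is an $n$-bounded supervisor $S$ over $\mathcal C$ such that
\begin{enumerate}
\item[1)] $L_m(G_1)\subseteq L_m(S\|G)\subseteq L_m(G_2)$;
\item[2)] $S\|G$ is non-blocking;
\item[3)] no $m$-bounded risky (respectively, covert) attacker over $\mathcal T$ is successful.
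\end{enumerate}
Below, ``polynomial'' means polynomial in $n$, $m$, $|\Sigma|$, $|Q|$, $|Q_1|$, $|Q_2|$ and $|W|$.

\section{Bounded Resilient Supervisor Synthesis}\label{sec:main}

Adding unreachable states with self-loops on all events to $S$ or $A$ preserves \eqref{eq:sup} and \eqref{eq:att}. It also leaves the reachable parts of $S\|G$ and $O$ unchanged. We therefore fix $X$ and $Y$, with $|X|=n$ and $|Y|=m$, and their initial states.

\subsection{Synthesis Against Risky Attackers}

\textbf{The supervisor.} The unknown is a table $\zeta:X\times\Sigma\to X\cup\{\bot\}$. Let $\Sup$ be the conjunction of the conditions \eqref{eq:sup}. In formulas, $\sigma\in\Gamma(x)$ abbreviates $\zeta(x,\sigma)\ne\bot$, and $\gamma=\Gamma(x)$ abbreviates $\bigwedge_{\sigma\in\Sigma}(\sigma\in\gamma\Leftrightarrow\sigma\in\Gamma(x))$.

\medskip\noindent
\textbf{The attacker.} There may be exponentially many commands, but $BT(S)^A$ allows only the commands $\Gamma(x)$. Hence $O$ depends on $A$ only through the table
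\[
b:Y\times(\Sigma\cup\Sigma_{s,A}^\#\cup X)\to Y\cup\{\bot\},
\]
where $b(y,x)=\beta(y,\Gamma(x))$ for $x\in X$, and $b$ agrees with $\beta$ in the other columns. Let $\Att$ be the conjunction of the conditions \eqref{eq:att} for $b$, with each column $x$ treated as a command, and of
\[
\Gamma(x)=\Gamma(x')\ \Rightarrow\ b(y,x)=b(y,x')\qquad(x,x'\in X,\ y\in Y).
\]
For a given supervisor, the table of every attacker satisfies $\Att$. Conversely, every table satisfying $\Att$ belongs to an attacker: make all commands not of the form $\Gamma(x)$ self-loops.

\medskip\noindent
\textbf{The unattacked system.} Let $u=(x,q,q_1,q_2)$ range over quadruples of states of $S$, $G$, $G_1$, $G_2$, with $\bot$ allowed in each place. Let $u_0$ be the initial quadruple, and put
\begin{align*}
\nu(u,u')&:=\exists\sigma\in\Sigma\ \bigl[x'=\zeta(x,\sigma)\wedge q'=\delta(q,\sigma)\wedge q_1'=\delta_1(q_1,\sigma)\wedge q_2'=\delta_2(q_2,\sigma)\bigr],\\
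\Mark(u)&:=x\ne\bot\wedge q\in Q_m,\\
\Prior&:=\forall u\ \Bigl[\nu^*(u_0,u)\Rightarrow\Bigl(\bigl(q_1\in Q_{1,m}\Rightarrow\Mark(u)\bigr)\wedge\bigl(\Mark(u)\Rightarrow q_2\in Q_{2,m}\bigr)\\
&\hspace{8em}\wedge\bigl((x\ne\bot\wedge q\ne\bot)\Rightarrow\exists u'\,(\nu^*(u,u')\wedge\Mark(u'))\bigr)\Bigr)\Bigr].
\end{align*}
Every string of $\Sigma^*$ leads from $u_0$ to exactly one quadruple $u$. The string lies in $L_m(G_i)$ iff $q_i\in Q_{i,m}$, lies in $L_m(S\|G)$ iff $\Mark(u)$, and is generated by $S\|G$ iff $x\ne\bot$ and $q\neq\bot$. By Lemma~\ref{lem:reach}, $\Prior$ therefore holds exactly when 1) and 2) do.

\medskip\noindent
\textbf{The attacked system.} For each automaton $K$ of Section~\ref{sec:setup} we write a formula $T_K(v,e,v')$ saying that the event $e\in E$ takes $K$ from $v$ to $v'$. For the plant it is
\[
T_G(q,e,q'):=(e\in\Sigma\wedge\delta(q,e)=q')\vee(e\notin\Sigma\wedge q'=q),
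\]
and $T_H$ is the same with $\chi$ in place of $\delta$. For an automaton in Table~\ref{tab:model}, $T_K$ is the disjunction of its rows, with the letters in each row quantified existentially. For example, the third row of $BT(S)^A$ contributes
\[
\exists x,x'\in X\ \exists\sigma\in\Sigma_o\ \bigl[v=x\wedge e=\hat\sigma\wedge v'=x'_{com}\wedge\zeta(x,\sigma)=x'\bigr].
\]
Commands, and with them the states $q^\gamma$, are coded as subsets of $\Sigma$. Each row is thus built from polynomially many elementary statements. For the attacker, leaving out the commands that $BT(S)^A$ never allows, we put
\[
T_A(y,e,y'):=(e\notin\Gamma\wedge b(y,e)=y')\ \vee\ \exists x\in X\,(e=\Gamma(x)\wedge b(y,x)=y').
\]
For the monitor, let $p,p',p''$ range over the states of $B$, and put
\begin{align*}
T_B((q,\xi),f,(q',\xi'))&:=T_G(q,f,q')\wedge T_{BT(S)}(\xi,f,\xi'),\\
\eta(p,p')&:=\exists\sigma\in\Sigma_{uo}\ T_B(p,\sigma,p'),\\
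\mathsf{Next}(D,f,D')&:=\forall p''\,\bigl[p''\in D'\Leftrightarrow\exists p,p'\,\bigl(p\in D\wedge T_B(p,f,p')\wedge\eta^*(p',p'')\bigr)\bigr].
\end{align*}
By Lemma~\ref{lem:reach}, $\mathsf{Next}$ says that $D'$ is the set reached from $D$ by $f\,\Sigma_{uo}^*$. The definition of $M^A$ now reads
\begin{align*}
T_{M^A}(D,e,D'):=D\ne\varnothing\wedge\bigl[&(e\in\Sigma_{uo}\cup\Sigma_{s,A}\wedge D'=D)\\
&\vee\ \exists f\in\Sigma_o\cup\Gamma\ (e=\hat f\wedge\mathsf{Next}(D,f,D'))\bigr].
\end{align*}
By the definition of the synchronous product, the edge relation of $O$ is
\[
\theta(z,z'):=\exists e\in E\ \bigwedge_K T_K(z_K,e,z'_K),
\]
where $K$ runs over the seven factors of $O$ and $z_K$ is the corresponding component of $z$. Finally, put
\begin{align*}
\Damage&:=\exists z\ \bigl[\theta^*(z_0,z)\wedge w=w_m\bigr],\\
\phi_{risky}&:=\exists\zeta\ \bigl[\Sup\wedge\Prior\wedge\forall b\,(\Att\Rightarrow\neg\Damage)\bigr].
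\end{align*}

\begin{theorem}\label{thm:risky}
An instance has a solution against risky attackers if and only if $\phi_{risky}$ is true. The witnesses for $\exists\zeta$ are exactly the transition tables of the solutions with state set $X$ and initial state $x_0$. The formula can be constructed in polynomial time.
\end{theorem}
\begin{proof}
A table $\zeta$ satisfies $\Sup\wedge\Prior$ iff it is a supervisor satisfying 1) and 2). For such a $\zeta$, the tables $b$ satisfying $\Att$ are those of the attackers on $Y$, and $\theta$ is the edge relation of the corresponding closed loop. By Lemma~\ref{lem:reach}, $\Damage$ holds iff a bad state is reachable. So the last conjunct of $\phi_{risky}$ is condition 3).

All variables have codes of polynomial length. In particular, a state of $O$ takes $O(n|Q|+|\Sigma|+\log(m|W|))$ bits. The formula is assembled from polynomially many elementary statements and a fixed number of starred formulas. Each star adds only polynomially many symbols to its argument. Hence the formula has polynomial size, and the displays above say how to write it down in polynomial time.
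\end{proof}

\begin{remark}
As noted in~\cite[Theorem 2]{LS}, the bound $m$ plays no role for risky attackers. The one-state automaton with all self-loops satisfies \eqref{eq:att} and allows every string that any other attacker allows. One may therefore replace $\forall b$ by this single table.
\end{remark}

\subsection{Synthesis Against Covert Attackers}

Only one more reachability statement is needed:
\begin{align*}
\Exposed&:=\exists z\ \bigl[\theta^*(z_0,z)\wedge w\ne w_m\wedge(\xi=x_{detect}\vee D=\varnothing)\bigr],\\
\phi_{covert}&:=\exists\zeta\ \bigl[\Sup\wedge\Prior\wedge\forall b\,\bigl(\Att\Rightarrow(\neg\Damage\vee\Exposed)\bigr)\bigr].
\end{align*}

\begin{theorem}\label{thm:covert}
An instance has a solution against covert attackers if and only if $\phi_{covert}$ is true. The witnesses for $\exists\zeta$ are exactly the transition tables of the solutions with state set $X$ and initial state $x_0$. The formula can be constructed in polynomial time.
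\end{theorem}
\begin{proof}
By Lemma~\ref{lem:reach}, $\Exposed$ holds iff a covertness-breaking state is reachable. So a covert attacker is unsuccessful iff $\neg\Damage\vee\Exposed$ holds. The rest is the proof of Theorem~\ref{thm:risky}.
\end{proof}

A QBF can be evaluated in polynomial space by recursion on its structure. Trying the tables $\zeta$ in turn therefore finds a solution, or shows that there is none, in polynomial space and singly exponential time.

\section{Formulas with Three Quantifier Blocks}\label{sec:three}

The formulas of~\cite{LS} can be put in $\exists\forall\exists$ form. We now show that this feature, together with the bounds given there on the number of variables, can also be obtained briefly. We return to one variable per state, so the monitor must be made independent of $S$.

Let $P$ be the following automaton over $E$, called the relabelled $\mathcal C$-abstraction of $G$ in~\cite{LS}. Its states are the sets $V\subseteq Q$, it starts at $\{q_0\}$, and no transition leaves $\varnothing$. At $V\ne\varnothing$, the events of $\Sigma_{uo}\cup\Sigma_{s,A}$ are self-loops. For $\sigma\in\Sigma_o$, the event $\hat\sigma$ leads to $\delta(V,\sigma)$. A command $\gamma$ leads to the set of states that $G$ can reach from $V$ by strings in $(\gamma\cap\Sigma_{uo})^*$. Let $O'$ be $O$ with $P$ in place of $M^A$. It has
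\[
N=(2n+1)\,m\,|Q|\,(|\Sigma_{s,A}|+1)\,(2^{|\Sigma_c|}+1)\,2^{|Q|}\,|W|
\]
states. The relation between $D$ and $V$ in the next lemma underlies the bisimulation in~\cite[Proposition 1]{LS}; a similar observation appears in~\cite[Section V]{TLS}.

\begin{lemma}\label{lem:monitor}
$O$ and $O'$ generate the same strings. After any such string, their six common components are in the same states. Moreover, $D=\varnothing$ if $\xi=x_{detect}$, and $D=V\times\{\xi\}$ otherwise.
\end{lemma}
\begin{proof}
We use induction on the string; the claim holds initially. If $\xi=x_{detect}$ or $V=\varnothing$, neither product can move. Otherwise $M^A$ and $P$ both allow every event, so the same events are possible in both products. Suppose such an event $e$ takes $BT(S)^A$ from $\xi$ to $\xi'$.

If $e\in\Sigma_{uo}\cup\Sigma_{s,A}$, then $\xi$, $D$ and $V$ do not change. If $e=\gamma$, then $BT(S)$ also moves from $\xi$ to $\xi'$. Its unobservable transitions at $\xi'$ are the self-loops on $\gamma\cap\Sigma_{uo}$, so $D'=V'\times\{\xi'\}$. Finally, let $e=\hat\sigma$ with $\sigma\in\Sigma_o$. If $\xi'=x_{detect}$, then $BT(S)$ has no $\sigma$-transition at $\xi$, so $D'=\varnothing$. Otherwise $\sigma$ takes $BT(S)$ to $\xi'\in X_{com}$, where it has no unobservable transition, so $D'=\delta(V,\sigma)\times\{\xi'\}=V'\times\{\xi'\}$.
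\end{proof}

Success of an attacker can thus be tested in $O'$, with $V=\varnothing$ in place of $D=\varnothing$. Let $Z_{bad}$ and $Z_{break}$ be the sets of bad and covertness-breaking states of $O'$, and let $z_0'$ be its initial state.

Consider a graph on a listed vertex set, in which the edge $(u,v)$ is present iff a propositional formula $g_{u,v}$ holds. For a vertex $a$ and a set $F$ of vertices, we use the inductive invariant formula (see~\cite{Nei,LS})
\[
\Avoid(a,F):=\exists (r_u)_u\ \Bigl[r_a\wedge\bigwedge_{u,v}\bigl((r_u\wedge g_{u,v})\Rightarrow r_v\bigr)\wedge\bigwedge_{u\in F}\neg r_u\Bigr].
\]
The set reachable from $a$ is the least set that contains $a$ and is closed under edges. So $\Avoid(a,F)$ holds iff $F$ is unreachable from $a$. Its negation expresses reachability, and no step counters are needed.

Represent the attacker by its full table $\beta$, and let $\Att'$ be the conjunction of the conditions \eqref{eq:att}. Each transition of a factor of $O'$ is present under a propositional condition on $\zeta$ and $\beta$, which can be read from its definition. The formula $g_{u,v}$ of a product is the disjunction, over all events, of the conjunction of these conditions. The same applies to products of $S$, $G$ and $G_i$. Let $\Prior'$ be the conjunction of the following formulas.
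\begin{itemize}
\item On triples $(x,q,q_1)$, with $\bot$ allowed: $\Avoid$ from the initial triple, with $F$ the set of triples satisfying $q_1\in Q_{1,m}\wedge\neg\Mark$.
\item On triples $(x,q,q_2)$, with $\bot$ allowed: $\Avoid$ from the initial triple, with $F$ the set of triples satisfying $\Mark\wedge q_2\notin Q_{2,m}$.
\item In $S\|G$, for each $p\in X\times Q$: the formula $\Avoid((x_0,q_0),\{p\})\vee\neg\Avoid(p,X\times Q_m)$.
\end{itemize}
Put
\[
\psi_{covert}:=\exists\zeta\ \bigl[\Sup\wedge\Prior'\wedge\forall\beta\,\bigl(\Att'\Rightarrow(\Avoid(z_0',Z_{bad})\vee\neg\Avoid(z_0',Z_{break}))\bigr)\bigr],
\]
and let $\psi_{risky}$ be the same formula without the last disjunct.

\begin{theorem}\label{thm:three}
The equivalences and the descriptions of the witnesses in Theorems~\ref{thm:risky} and~\ref{thm:covert} also hold for $\psi_{risky}$ and $\psi_{covert}$. These formulas have at most exponential size and can be written with prefix $\exists\forall\exists$. They have at most
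\[
n^2|\Sigma|+m^2|E|+(n+1)(|Q|+1)(|Q_1|+|Q_2|+2)+2n^2|Q|^2+\kappa N
\]
Boolean variables, where $\kappa=1$ for $\psi_{risky}$ and $\kappa=2$ for $\psi_{covert}$.
\end{theorem}
\begin{proof}
The three items of $\Prior'$ express the two inclusions in 1) and condition 2). By Lemma~\ref{lem:monitor}, the last conjunct of each formula expresses 3). The size is polynomial in $N$, $|E|$ and the size of the instance.

Give each occurrence of $\Avoid$ its own variables. No occurrence lies inside another, so their quantifiers can be moved outwards in any order. After $\exists\zeta\,\forall\beta$, place the universal blocks of the negated occurrences, and then the existential blocks of the others.

Since $\lceil\log_2(k+1)\rceil\le k$ for $k\ge1$, the two tables take at most $n^2|\Sigma|$ and $m^2|E|$ bits. Each occurrence of $\Avoid$ takes one bit per vertex, which gives the remaining terms.
\end{proof}

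\begin{remark}
These counts do not exceed the bounds in~\cite{LS}, where the covert case has $N+N^2$ in place of $2N$. The formulas printed there differ from $\psi_{risky}$ and $\psi_{covert}$ mainly in two ways. They express reachability by step-indexed variables, and they name the transitions of $BT(S)^A$ by auxiliary variables. (Those variables must be quantified and their defining Constraints 22)--29) conjoined, which the final displays of~\cite{LS} omit.) A reader who prefers those formulas can use Lemma~\ref{lem:monitor} in place of Proposition~1 and Corollary~1 of~\cite{LS}.
\end{remark}

\section{Conclusions}\label{sec:concl}

In the model of Lin and Su, the reduction of bounded resilient supervisor synthesis to QBF follows from the definitions and the doubling formula for reachability. The resulting formula has polynomial size when the state bounds are written in unary. A formula with three quantifier blocks, of exponential size, follows from one induction on the runs of the closed loop. We make no claim about solver performance: compact encodings of this kind did not help the solvers tested in~\cite{JB}, and comparing the two encodings would require experiments.

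\end{document}
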